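# The Optimal Number of Policy Evaluations for Zero-Sum Markov Games with Continuous State and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many policy evaluations are needed to solve a discounted two-player zero-sum Markov game with continuous state, bounded measurable drift and additive Gaussian noise. We consider deterministic algorithms that may evaluate any policy computed from the model at the current state, with all other computation free. The discount factor, the dimension and the drift-to-noise ratio are fixed, and $\epsilon\to0$. For every fixed number $A\ge2$ of actions, the optimal worst-case number of evaluations for an $\epsilon$-optimal Nash equilibrium is
$$\Theta\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$
The upper bound needs no smoothness, margin or uniqueness assumption, but it beats linear convergence only after a burn-in that is exponential in $A$. When the finite action set may be arbitrarily large, single-agent problems keep this rate, whereas games need $\Theta(\log(1/\epsilon))$ evaluations. Moreover, the two-stage outer loop of `SDEPO` misses the optimal rate on a game with two actions, even when both stages are solved exactly.

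## 1 Introduction

Zhou et al. [2024] study zero-sum Markov games with known dynamics $s'=f(s,a,b)+\text{Gaussian noise}$. Their algorithm, Spectral Dynamic Embedding Policy Optimization (`SDEPO`), evaluates one policy pair per iteration. They state an iteration complexity of $\tilde O(1/((1-\gamma)^3\epsilon))$ and compare it with the single-agent rate. We ask how far the dependence on $\epsilon$ can be lowered, and whether games really cost the same as single-agent problems.

If the matrix game at each state is solved exactly, classical methods already need only $O(\log(1/\epsilon))$ evaluations. This is the benchmark to beat. Faster rates usually require regularity of the greedy policy, which arbitrary measurable $f$ and $r$ do not provide.

| Reference | Players | Actions | Evaluations |
|---|---|---|---|
| Zhou et al. [2024] | two | finite | $\tilde O(1/\epsilon)$ |
| Shapley [1953], Badger et al. [2025] (finite state) | two | finite | $O(L)$ |
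| **This work** | one or two | fixed $A\ge2$ | $\Theta(L/\log L)$ |
| **This work** | one | any finite number | $\Theta(L/\log L)$ |
| **This work** | two | any finite number | $\Theta(L)$ |

Table 1: Dependence on $\epsilon$, where $L=\log(1/\epsilon)$. Other parameters are fixed. Our lower bounds concern deterministic algorithms in the model of Section 2.2.

Our contributions are the following.

1. We prove that a safeguarded policy iteration has error $O((K/n)^{n/2})$ after $n$ iterations, where $K$ is independent of the dimension. The proof rests on a new fact about matrix games: the Newton error of the value is large only near a bounded number of scales.
2. We prove that every deterministic algorithm has worst-case error at least $(2n)^{-Cn}$ after $n$ evaluations, already with one player and two actions.
3. We separate games from single-agent problems. With about $1/\epsilon$ actions, games require $\Omega(\log(1/\epsilon))$ evaluations. In fixed dimension, the single-agent rate does not deteriorate with the number of actions.

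### 1.1 Related works

**Policy iteration for games.** The two stages of `SDEPO` approximate the scheme of Hoffman and Karp [1966], in the framework of Perolat et al. [2015]. The Newton method of Pollatschek and Avi-Itzhak [1969] can cycle [van der Wal, 1978]. Badger et al. [2025] safeguard it by the Bellman residual and prove linear convergence for finite games. Our algorithm is a variant of theirs, and what is new is its rate.

**Superlinear convergence.** Policy iteration converges superlinearly under regularity conditions [Puterman and Brumelle, 1979, Santos and Rust, 2004, Ito et al., 2021]. Locally Lipschitz semialgebraic functions are semismooth [Bolte et al., 2009], and Lemma 1 is a quantitative, uniform statement of this kind for the value of a matrix game. We use the noise as a smoothing step in the sense of Ulbrich [2002]. Counting scales goes back to Radzik [1992], who obtains a $\log/\log\log$ bound in fractional optimization. It also underlies Ye [2011] and Hansen et al. [2013]. Belomestny [2026] uses smoothing to shorten a recursion for MDPs, with simulator calls as the cost.

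**Lower bounds.** Goyal and Grand-Clément [2023] treat first-order methods built from Bellman updates. Our adversaries face arbitrary policies and are closer to the proof that bisection is optimal [Sikorski, 1982]. The instances use the search model of McCall [1970] and a max-min representation in the spirit of Evans and Souganidis [1984].

## 2 Background and Preliminaries

### 2.1 Markov games with Gaussian noise

The state space is $\mathbb R^d$, each player has $A$ actions, and $\gamma\in(0,1)$. Player one maximizes. A game is *single-agent* if the action of player two has no effect. We rescale the noise to unit variance, so that $R=c_f/\sigma$ in the notation of Zhou et al. [2024].

**Assumption 1.** The next state is $f(s,a,b)+\mathcal N(0,I_d)$. The functions $f$ and $r$ are Borel, with $\|f\|\le R$ and $|r|\le1$, where $R>0$.

Let $p_x$ be the density of $\mathcal N(x,I_d)$, and let $(Pu)(x)=\int u\,p_x$. Let $\mathcal X$ be the closure of the range of $f$. A *critic* is a bounded Borel function $W$ on $\mathcal X$. It defines the matrices
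$$Q_W(s)=\big[r(s,a,b)+\gamma W(f(s,a,b))\big]_{a,b}.$$
For a policy pair $\pi=(\overline\pi,\underline\pi)$, put
$$T^\pi W=P\big(\overline\pi^\top Q_W\,\underline\pi\big),\qquad TW=P(\operatorname{val}Q_W).$$
The fixed points are $W^\pi=PV^\pi$ and $W^*=PV^*$, and we have $Q^\pi=Q_{W^\pi}$ and $Q^*=Q_{W^*}$. The function $W^\pi$ is the object that spectral dynamic embedding approximates [Ren et al., 2023].

A pair is *greedy* for $W$ if it is a saddle point of $Q_W(s)$ at every $s$. We fix a Borel selection of saddle points, which is pure in single-agent games. For a greedy pair, $T^\pi W=TW$.

With $\Phi$ the standard normal distribution function, define
$$\lambda=\gamma(2\Phi(R)-1),\qquad h=\frac1{1-\lambda},\qquad \|W\|_{\rm sp}=\tfrac12(\sup W-\inf W),\qquad e(W)=\|TW-W\|_{\rm sp}.$$
Let $x_\pm=(\pm R,0,\dots,0)$. We measure error by
$$\mathrm{Gap}(\pi)=\mathbb E_{s\sim p_{x_+}}\big[V^{*,\underline\pi}(s)-V^{\overline\pi,*}(s)\big].$$
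Our upper bounds in fact hold at every initial state. Our lower bounds hold for the maximizer's part $V^*-V^{\overline\pi,*}$ alone. Exchanging the players therefore gives them for the one-sided criterion of Zhou et al. [2024].

### 2.2 The evaluation model

**Definition 1 (Local rule).** A local rule is a Borel map from $(s,r(s,\cdot,\cdot),f(s,\cdot,\cdot))$ to a pair of mixed actions. In a given game it defines a policy pair $\pi$. An *evaluation* of the rule returns the whole affine operator $T^\pi$ on critics, and hence also $W^\pi$.

**Definition 2 (Algorithm).** An algorithm is deterministic and knows $d,R,\gamma,A$ and $\mathcal X$. It evaluates adaptively chosen local rules, may look up $r$ and $f$ at finitely many states, and outputs a local rule. Only evaluations are counted.

Thus we count how often an algorithm integrates over the state space. The features of `SDEPO` depend on $s$ only through $r(s,\cdot,\cdot)$ and $f(s,\cdot,\cdot)$. With exact $Q$-functions and its random choices fixed, `SDEPO` is therefore an algorithm in this sense. So are value iteration and policy iteration.

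## 3 Policy Iteration with a Residual Safeguard

Evaluating the greedy pair of $W$ yields the backup $TW$, the residual $e(W)$ and the Newton point $W^\pi$.

> **Algorithm 1.** Set $W_0=0$ and evaluate its greedy pair $\pi_0$. For $k=0,\dots,n-1$:
>
> 1. Form the two candidates $TW_k$ and $W^{\pi_k}$.
> 2. Evaluate the greedy pair of each candidate.
> 3. Let $W_{k+1}$ be the candidate with the smaller residual, and let $\pi_{k+1}$ be its greedy pair.
>
> Output $\pi_n$.

The algorithm uses $2n+1$ evaluations. A truncated embedding computes them only approximately. We call the evaluations *$\delta$-accurate* if each backup and each Newton point is replaced by a critic within $\delta$ of it in supremum norm.

## 4 Theoretical Results

The error of a Newton step is governed by the payoff, in the true matrix game, of a saddle point of a perturbed game. A perturbation of size $t$ changes this payoff by at most $2t$. The next lemma shows that the change is much smaller unless $t$ is close to one of boundedly many scales. Here $\|E\|_\infty$ is the largest absolute entry of $E$.

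**Lemma 1.** *Every $A\times A$ matrix $M$ has a set $\Sigma(M)\subset(0,\infty)$ of at most $A4^A$ numbers with the following property. If $t>0$, $\|E\|_\infty\le t$ and $(p,q)$ is any saddle point of $M+E$, then*
$$|p^\top Mq-\operatorname{val}M|\le 12A\,t\max_{\sigma\in\Sigma(M)}\min\{\sigma/t,\ t/\sigma\}.$$
*An empty maximum is zero.*

The safeguard makes the scales decrease geometrically, so each state causes only a bounded total relative error. The noise lets us average this bound over states.

**Theorem 1.** *Let Assumption 1 hold, and put $K=10^4h^5e^{R^2}A^34^A$. With $\delta$-accurate evaluations, $\delta\ge0$, Algorithm 1 satisfies for all $n\ge1$*
$$\mathrm{Gap}(\pi_n)\le\frac{2}{1-\gamma}\max\Big\{8h\delta,\ \min\Big\{\Big(\frac{1+\lambda}2\Big)^n,\ \Big(\frac Kn\Big)^{n/2}\Big\}\Big\}.$$

No algorithm improves the order of the exponent.

**Theorem 2.** *Fix $d$, $R$ and $\gamma$. There is $C$, depending only on $\lambda$, with the following property. For every $n\ge1$ and every algorithm with at most $n$ evaluations, some single-agent game with two actions, satisfying Assumption 1, has $\mathrm{Gap}\ge(2n)^{-Cn}$.*

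Lemma 1 and Theorem 1 are proved in Appendix A, and Theorem 2 in Appendices B and C.

## 5 Large Action Spaces

The constant $K$ grows with $A$. For games, some such growth is unavoidable.

**Theorem 3.** *Fix $d$, $R$, $\gamma$ and $n\ge1$. There is $A\le9\cdot81^n$ such that every algorithm with at most $n$ evaluations has*
$$\mathrm{Gap}\ge\tfrac1{16}(\lambda/8)^{4n+1}$$
*on some game with $A$ actions satisfying Assumption 1.*

For a single agent, the noise makes actions with nearby drifts interchangeable.

**Theorem 4.** *In every single-agent game satisfying Assumption 1, Algorithm 1 with exact evaluations satisfies*
$$\mathrm{Gap}(\pi_{n+1})\le\frac2{1-\gamma}\Big(\frac{K'}n\Big)^{n/(2d+4)}$$
*for all $n\ge1$. The constant $K'$ depends on $d$, $R$ and $\gamma$, but not on $A$.*

The proofs are in Appendices D and A.4. Solving the four bounds for $n$, and duplicating actions where necessary, gives Table 1.

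**Corollary 1.** *Fix $d$, $R$ and $\gamma$, and let $L=\log(1/\epsilon)\to\infty$. The least number of exact evaluations with which a deterministic algorithm guarantees $\mathrm{Gap}\le\epsilon$ under Assumption 1 is*

- *$\Theta(L/\log L)$ over games, or single-agent games, with any fixed $A\ge2$;*
- *$\Theta(L/\log L)$ over single-agent games with arbitrary finite $A$;*
- *$\Theta(L)$ over games with arbitrary finite $A$.*

If the bound in Theorem 3 exceeds $\epsilon$, then $A\le1/\epsilon$, so this many actions suffice for the last lower bound. That bound also holds for continuous action spaces with measurable data, since each action can be replaced by a region of equivalent actions.

## 6 An Example for the Two-Stage Scheme

Consider the outer loop of `SDEPO` with both stages solved exactly. It starts from the uniform pair. Then $\underline\pi_k$ is a minimax strategy for $Q^{\overline\pi_{k-1},\underline\pi_{k-1}}$ at every state, and $\overline\pi_k$ is a best response to $\underline\pi_k$.

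**Proposition 1.** *For all $d$, $R$ and $\gamma$, there are $c>0$ and a game with $A=2$, satisfying Assumption 1, on which this scheme has, for all $k\ge1$,*
$$\mathbb E_{s\sim p_{x_+}}\big[V^{*,\underline\pi_k}(s)-V^*(s)\big]\ge c(\lambda/9)^k.$$

Thus solving the two stages to full accuracy does not give the optimal rate. The proof is in Appendix E.

## 7 Conclusion

We determined the optimal dependence on $\epsilon$ of the number of policy evaluations for games with Gaussian noise. Games match single-agent problems when the action set is fixed, and are strictly harder when it is unrestricted. Our bounds do not count samples or arithmetic, and the lower bounds do not cover randomized algorithms. The sharp dependence on $A$, $R$ and $\gamma$ remains open.

## A Convergence analysis of Algorithm 1

### A.1 Basic estimates

The total variation distance between $p_x$ and $p_{x'}$ is $2\Phi(\|x-x'\|/2)-1$. Hence $Pu$ is $\|u\|_{\rm sp}$-Lipschitz, and both $T$ and $T^\pi$ are $\lambda$-contractions in $\|\cdot\|_{\rm sp}$. It follows that
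$$\|W-W^*\|_{\rm sp}\le h\,e(W),\qquad e(TW)\le\lambda e(W),\qquad |e(W)-e(W')|\le2\|W-W'\|_{\rm sp}.\tag{1}$$

Let $\pi$ be greedy for $W$, and put $c=\sup(TW-W)$. The best-response operator against $\underline\pi$ is a monotone contraction that maps $W$ to $TW$. It therefore maps $W+c/(1-\gamma)$ below itself, and its fixed point lies below this function. So $V^{*,\underline\pi}\le\operatorname{val}Q_W+\gamma c/(1-\gamma)$. Together with the symmetric bound, this gives
$$V^{*,\underline\pi}(s)-V^{\overline\pi,*}(s)\le\frac{2e(W)}{1-\gamma}\quad\text{for all }s.\tag{2}$$

Put $g=\overline\pi^\top Q^*\underline\pi-V^*$. Then $W^\pi-W^*=T^\pi W^\pi-T^\pi W^*+Pg$. By contraction and Cauchy–Schwarz, using $\int p_x^2/p_0=e^{\|x\|^2}$,
$$\|W^\pi-W^*\|_{\rm sp}\le h\|Pg\|_\infty,\qquad e(W^\pi)\le2he^{R^2/2}\|g\|_{L^2(p_0)}.\tag{3}$$

Write $e_k=e(W_k)$ and $t_k=he_k$, and let $g_k$ be the function $g$ of $\pi_k$. Note that $e_0\le1$. By (1), up to an additive constant, $Q_{W_k}(s)$ differs from $Q^*(s)$ by at most $t_k$ in each entry. In particular $|g_k|\le2t_k$.

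### A.2 Proof of Lemma 1

Fix nonempty sets $I$ of rows and $J$ of columns. Call $E'$ *tight* if $M+E'$ has a saddle point $(p',q')\in\Delta(I)\times\Delta(J)$ at which all rows in $I$ and all columns in $J$ are best responses. The tight matrices form a closed set containing $-M$. Let $\tau_{IJ}$ be the least value of $\|E'\|_\infty$ on this set.

Let $\Pi_I$ be the orthogonal projection onto the vectors supported in $I$ with zero sum, and put $M_{IJ}=\Pi_IM\Pi_J$. This matrix has rank at most $A-1$. Let $\Sigma(M)$ consist of all nonzero $\tau_{IJ}$ and all nonzero singular values of the matrices $M_{IJ}$. Then $|\Sigma(M)|\le A4^A$.

Now let $I$ and $J$ be the supports of $p$ and $q$. Then $E$ is tight, so $\tau:=\tau_{IJ}\le t$. Take $E',p',q'$ attaining $\tau$. Each of $p^\top Mq'$, $p'^\top Mq$ and $p'^\top Mq'$ is within $\tau$ of $\operatorname{val}(M+E')$, and hence within $2\tau$ of $\operatorname{val}M$. With $y=p-p'$ and $w=q-q'$, expanding $y^\top Mw=y^\top M_{IJ}w$ gives
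$$|p^\top Mq-\operatorname{val}M|\le6\tau+|y^\top M_{IJ}w|.$$

The vectors $(M+E)q$ and $(M+E')q'$ are constant on $I$, so $\Pi_I$ annihilates them. Therefore
$$\|M_{IJ}w\|_2=\|\Pi_I(Eq-E'q')\|_2\le2\sqrt A\,t.$$
Likewise $\|M_{IJ}^\top y\|_2\le2\sqrt A\,t$. Also $\|y\|_2,\|w\|_2\le\sqrt2$.

In the singular bases, $y^\top M_{IJ}w=\sum_i\sigma_iy_iw_i$. The terms with $\sigma_i\le t$ contribute at most $2\sigma_-$, where $\sigma_-$ is the largest such singular value. The remaining terms are $\sigma_i^{-1}(\sigma_iy_i)(\sigma_iw_i)$. They contribute at most $4At^2/\sigma_+$, where $\sigma_+$ is the smallest singular value above $t$.

Each of $\tau$, $\sigma_-$ and $t^2/\sigma_+$, when present, is at most $t$ times the maximum in the lemma. Finally, $6+2+4A\le12A$. ∎

### A.3 Proof of Theorem 1

By (1), the error in a candidate raises its residual by at most $2\delta$. Comparing two inexact residuals costs another $2\delta$. So
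$$e_{k+1}\le\min\{\lambda e_k,\ e(W^{\pi_k})\}+4\delta.$$
Once $e_k\le8h\delta$, this bound persists. By (2), we may therefore assume that $e_k>8h\delta$ for all $k\le n$. Then, for $k<n$,
$$e_{k+1}\le\rho e_k\ \text{ with }\rho=\tfrac{1+\lambda}2,\qquad e_{k+1}\le2e(W^{\pi_k}).\tag{4}$$
The first inequality gives $e_n\le\rho^n$. It also gives, for every $\sigma>0$,
$$\sum_{k<n}\min\{\sigma/t_k,\ t_k/\sigma\}^2\le\frac2{1-\rho}=4h.$$

Apply Lemma 1 to $M=Q^*(s)$ and bound the maximum by a sum. For every $s$,
$$\sum_{k<n}\big(g_k(s)/t_k\big)^2\le144A^2\cdot A4^A\cdot4h.$$
By (3) and (4), $e_{k+1}/e_k\le4h^2e^{R^2/2}\|g_k/t_k\|_{L^2(p_0)}$. Integrating the last display against $p_0$ yields $\sum_{k<n}(e_{k+1}/e_k)^2\le K$. The inequality of arithmetic and geometric means gives $e_n\le(K/n)^{n/2}$, and (2) finishes the proof. ∎

### A.4 Proof of Theorem 4

We may assume $e_{n+1}>0$. Here $e_{k+1}\le\min\{\lambda e_k,e(W^{\pi_k})\}$.

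For $k\ge1$ we have $W_k=PU$, where $U$ is either $\operatorname{val}Q_{W_{k-1}}$ or $V^{\pi_{k-1}}$. In the first case, $\|U-V^*\|_{\rm sp}\le t_{k-1}$. In the second case, (3) gives
$$\|U-V^*\|_{\rm sp}\le\|g_{k-1}\|_\infty+\|W^{\pi_{k-1}}-W^*\|_{\rm sp}\le4ht_{k-1}.$$
Thus $W_k-W^*$ is $4ht_{k-1}$-Lipschitz.

Partition the ball of radius $R$ into $m\le(1+4R/\eta)^d$ cells of diameter at most $\eta$. Fix $s$. For each cell $B$ containing some drift $f(s,a)$, let $\sigma_B$ be the least value of $V^*(s)-Q^*(s,a)$ among actions with $f(s,a)\in B$. If the greedy action of $W_k$ has its drift in $B$, then comparing it with the best action of that cell gives
$$\sigma_B\le|g_k(s)|\le\sigma_B+4h\eta\,t_{k-1}.$$
In particular $\sigma_B\le2t_{k-1}$. For each $B$, the sum of $(\sigma_B/t_{k-1})^2$ over the indices with $\sigma_B\le2t_{k-1}$ is at most $4h$. Hence
$$\sum_{k=1}^n\big(g_k(s)/t_{k-1}\big)^2\le32h^2\eta^2n+8hm.$$

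Choose $\eta=n^{-1/(d+2)}$. By (3), $\sum_{k=1}^n(e_{k+1}/e_{k-1})^2\le C'n^{d/(d+2)}$, where $C'$ depends only on $d,R,\gamma$. The product of these $n$ ratios is $e_{n+1}e_n/(e_1e_0)\ge e_{n+1}^2$. Therefore $e_{n+1}^2\le(C'n^{-2/(d+2)})^{n/2}$, and (2) gives the claim. ∎

## B From evaluations to linear measurements

A *type* $\xi$ is a pair of $A\times A$ matrices: $r_\xi$ with entries in $[-1,1]$, and a nonzero $\chi_\xi$ with entries in $\{0,1\}$. Fix a finite set $\Xi$ of types. For a distribution $\mu$ on $\Xi$, put
$$\psi_\xi(z)=\operatorname{val}(r_\xi+z\chi_\xi),\qquad\psi_\mu=\sum_\xi\mu(\xi)\psi_\xi,\qquad F_\mu(z)=\lambda\psi_\mu(z)-z.$$
The slopes of $F_\mu$ lie in $[-1,-(1-\lambda)]$. So $F_\mu$ has a unique zero, which we call the *root* of $\mu$.

Let $S_+=\{s:s_1>0\}$. Any Borel assignment $\xi(s)$ of types to $S_+$ defines a game as follows.

- Outside $S_+$, we set $r=0$ and $f=x_-$.
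- On $S_+$, the reward is $r_{\xi(s)}$. The drift is $x_+$ where $\chi_{\xi(s)}(a,b)=1$, and $x_-$ otherwise.

Thus $\mathcal X=\{x_+,x_-\}$. With $z=\gamma(W(x_+)-W(x_-))$,
$$(T^\pi W)(x_\pm)=\gamma W(x_-)+\int_{S_+}p_{x_\pm}(s)\ \overline\pi(s)^\top\big(r_{\xi(s)}+z\chi_{\xi(s)}\big)\underline\pi(s)\,ds.\tag{5}$$
Suppose the types have proportions $\mu$ under both $p_{x_+}$ and $p_{x_-}$ restricted to $S_+$. Then $(TW)(x_\pm)=\gamma W(x_-)+\Phi(\pm R)\psi_\mu(z)$. Consequently, the value of $z$ for $W^*$ is the root of $\mu$.

A *measurement* is a linear functional $G(\mu)$. A distribution is *consistent* if it agrees with all answers given so far. Mixtures of consistent distributions are consistent.

**Lemma B.1.** *Suppose an adversary can answer any $4n$ adaptive measurements so that consistent distributions $\mu^0,\mu^-,\mu^+$ remain with the following properties:*

1. *$\mu^\pm\ge\frac12\mu^0$, and the roots of $\mu^\pm$ satisfy $z^-<z^+$;*
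2. *at some point of $[z^-,z^+]$, the function $\psi_{\mu^0}$ lies at least $\Delta$ below its chord over this interval.*

*Then every algorithm with at most $n$ evaluations has $\mathbb E_{p_{x_+}}[V^*-V^{\overline\pi,*}]\ge\Delta/4$ on some game built from $\Xi$.*

*Proof.* We use the following consequence of Lyapunov's convexity theorem [Dvoretzky et al., 1951]. Given $\mu$ and finitely many integrable functions $u$ on $S_+$, there is a Borel partition $(S_\xi)$ of $S_+$ with $\int_{S_\xi}u=\mu(\xi)\int_{S_+}u$ for all $\xi$ and $u$.

By (5), an evaluation is determined by four integrals of the form $\int_{S_+}u(s,\xi(s))\,ds$, where $u$ depends only on the rule. Simulate the algorithm, answering each integral with the adversary's answer to the measurement $\sum_\xi\mu(\xi)\int_{S_+}u(s,\xi)\,ds$. Answer lookups in $S_+$ with one fixed type.

Let $\overline\pi(s,\xi)$ be the maximizer's part of the output rule, and define
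$$m(s,\xi,z)=\min_b\big(\overline\pi(s,\xi)^\top(r_\xi+z\chi_\xi)\big)_b.$$
This is concave in $z$ and at most $\psi_\xi(z)$.

For each of $\mu^\pm$, apply the partition theorem to the functions $p_{x_\pm}$, all the functions $u(\cdot,\xi)$ of the simulation, and the functions $p_{x_+}m(\cdot,\xi,z^\pm)$. Assign type $\xi$ to $S_\xi$. Then reset the looked-up states, which form a null set. On both resulting games, the algorithm runs exactly as simulated.

Since $Q^{\overline\pi,*}\le Q^*$, the loss $V^*-V^{\overline\pi,*}$ at $s\in S_+$ is at least $\psi_{\xi(s)}(z^\pm)-m(s,\xi(s),z^\pm)$. It is nonnegative everywhere. By property 1, the expected loss is at least $\frac12\mathcal L(z^\pm)$, where
$$\mathcal L(z)=\Phi(R)\psi_{\mu^0}(z)-\sum_\xi\mu^0(\xi)\int_{S_+}p_{x_+}(s)\,m(s,\xi,z)\,ds\ \ge0.$$
The subtracted term is concave. By property 2, $\mathcal L$ lies at least $\Phi(R)\Delta\ge\Delta/2$ below its chord at some point. As $\mathcal L\ge0$, one of $\mathcal L(z^\pm)$ is at least $\Delta/2$. ∎

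## C Proof of Theorem 2

In type $\xi\in[0,1]$, player one chooses between reward $0$ with drift $x_+$ and reward $\xi$ with drift $x_-$. So $\psi_\xi(z)=\max\{z,\xi\}$. Set
$$N=4n,\qquad\eta=\frac1{16N},\qquad\varrho=\frac\lambda{1280},\qquad c=10^{-6}\lambda(1-\lambda).$$
Let $D$ be the least integer with $2^D>(2/(c\eta))^N$. Then $D=O(n\log(2n))$.

**The tree.** A *leaf* is a number $\sum_{j=1}^D\sigma_j\varrho^j$ with digits $\sigma_j\in\{0,\dots,19\}$. All leaves lie in $[0,\lambda/64]$. Let $\Xi$ consist of the leaves and the number $1$.

A *node* of depth $j$ is the set of leaves with given first $j$ digits. If $j<D$ and $\ell=\varrho^{j+1}/2$, then the node has diameter at most $40\ell$. Its children are at least $\ell$ apart, and each has diameter at most $\lambda\ell/32$. For a set $\mathcal U$ of leaves, put
$$Z(\mathcal U)=\max_{\text{nodes }B}10^{\operatorname{depth}B}|\mathcal U\cap B|.$$

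**The invariant.** After $i\le N$ measurements, the adversary holds a set $\mathcal U$ with $Z(\mathcal U)\ge20^D(c\eta/2)^i>10^D$. For each $u\in\mathcal U$, it holds a consistent $\mu_u$ with root $u$ and
$$\mu_u(\{u\})\ge\tfrac{63}{64}(1-\eta)^i\ge\tfrac78.$$
We write $F_u$ for $F_{\mu_u}$. Initially $\mathcal U$ contains all leaves, and $\mu_u=(1-q)\delta_u+q\delta_1$ with $q=\frac{(1-\lambda)u}{\lambda(1-u)}\le\frac1{64}$.

Take a node $B$ attaining $Z(\mathcal U)$. It is not a leaf, because $Z(\mathcal U)>10^D$. By maximality, each child holds at most $1/10$ of $\mathcal U\cap B$. The children holding less than $1/40$ of it together hold less than half. So there are five children $B_0<\dots<B_4$ that each hold at least $1/40$. Pick $v_j\in\mathcal U\cap B_j$, and let $\ell$ be the scale of $B$.

Let $G$ be the next measurement. Let $v_5$ minimize and $v_6$ maximize $G(\mu_v)$ over $\mathcal U\cap B$, and put $\Omega=G(\mu_{v_6})-G(\mu_{v_5})$.

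**Step 1: a direction that $G$ does not see.** Choose $c_1,c_2,c_3$ with
$$\sum c_j=0,\qquad\sum c_jG(\mu_{v_j})=0,\qquad\sum|c_j|=1.$$
The function $\Psi=\sum_{j=1}^3c_jF_{v_j}$ is 1-Lipschitz, and $\Psi'(z)=\lambda\sum c_j\mu_{v_j}(\xi<z)$ almost everywhere.

Each $\mu_{v_j}$ has mass at least $7/8$ at $v_j$. Hence $\Psi'$ is within $\lambda/8$ of $\lambda c_1$ on $(v_1,v_2)$, and within $\lambda/8$ of $-\lambda c_3$ on $(v_2,v_3)$. Since $\max\{|c_1|,|c_3|\}\ge1/4$, the function $\Psi$ changes by at least $\lambda\ell/8$ across one of these intervals. Thus $|\Psi(v_{j^*})|\ge\lambda\ell/16$ for some $j^*\in\{1,2,3\}$. It follows that
$$|\Psi(u)|\ge\lambda\ell/32\quad\text{for all }u\in B_{j^*}.$$

**Step 2: moving $G$ while keeping the root.** Fix $u\in\mathcal U\cap B_{j^*}$. For all $v\in\mathcal U\cap B$ we have $|F_v(u)|\le40\ell$. Moreover,
$$F_{v_0}(u)\le-(1-\lambda)\ell,\qquad F_{v_4}(u)\ge(1-\lambda)\ell.$$
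So we can mix the average of the five distributions $\mu_{v_j}$, $j\in\{1,2,3,5,6\}$, with $\mu_{v_0}$ or $\mu_{v_4}$ to obtain a distribution $\nu_u$ with root $u$. It gives each of the five a weight of at least $(1-\lambda)/205$. Define
$$\zeta_u=\mu_{v_6}-\mu_{v_5}-\frac{F_{v_6}(u)-F_{v_5}(u)}{\Psi(u)}\sum_{j=1}^3c_j\mu_{v_j}.$$
Its coefficients sum to zero and have absolute value at most $2560/\lambda$. For $|t|\le c$, therefore, $\nu_u+t\zeta_u$ is a mixture of the $\mu_v$, $v\in\mathcal U\cap B$. Its root is $u$, and its $G$-value is $G(\nu_u)+t\Omega$.

**Step 3: the answer.** The distributions
$$(1-\eta)\mu_u+\eta(\nu_u+t\zeta_u),\qquad|t|\le c,$$
are consistent and have root $u$. Their $G$-values fill an interval of length $2c\eta\Omega$ inside $[G(\mu_{v_5}),G(\mu_{v_6})]$. By averaging, some value lies in the intervals of at least a fraction $2c\eta$ of the points $u\in\mathcal U\cap B_{j^*}$. This is also true when $\Omega=0$.

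The adversary answers with this value, and keeps those points with their matching distributions. The new potential is at least $10\cdot\frac1{40}\cdot2c\eta\cdot Z(\mathcal U)$, so the invariant persists.

**The end.** After $N$ measurements, choose $v_1<v_2<v_3$ as above, with $\ell\ge\varrho^D/2$. Put
$$\mu^0=\mu_{v_2},\qquad\mu^-=\tfrac12(\mu_{v_1}+\mu_{v_2}),\qquad\mu^+=\tfrac12(\mu_{v_3}+\mu_{v_2}).$$
The slope bounds give $z^-\le v_2-(1-\lambda)\ell/2$ and $z^+\ge v_2+(1-\lambda)\ell/2$. The function $\psi_{\mu^0}-\frac78\max\{\cdot,v_2\}$ is convex. So at $v_2$, the function $\psi_{\mu^0}$ lies below its chord by at least
$$\tfrac78\cdot\tfrac14(1-\lambda)\ell\ge(1-\lambda)\varrho^D/10.$$
Lemma B.1 and $D=O(n\log(2n))$ prove the theorem. ∎

## D Proof of Theorem 3

Put $N=4n$ and $\alpha=1-\lambda/2$.

**A recursive family.** Let $I$ be an interval with midpoint $m$ and length $\ell$, and put $\ell'=\lambda\ell/8$. Let $I_1,I_2,I_3$ be the intervals of length $\ell'$ with midpoints $m_i=m+(i-2)\ell'$. They lie in the central half of $I$.

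Let $\tau_I$ be the continuous function that equals $\alpha\ell'$ on the central half of $I$, vanishes outside $I$, and is linear on the two outer quarters. Let $\kappa_I(z)=-\frac\lambda2\operatorname{dist}(z,\mathbb R\setminus I_2)$. Define finite families by
$$\mathcal F_0(I)=\{\tau_I,-\tau_I,\kappa_I\},\qquad\mathcal F_{j+1}(I)=\{\pm\tau_I+\varphi_1+\varphi_2+\varphi_3:\ \varphi_i\in\mathcal F_j(I_i)\}.$$
Their members are piecewise linear, $\lambda/2$-Lipschitz, and zero outside $I$. By induction, the members of $\mathcal F_j(I)$ have at most $9\cdot3^j-2$ breakpoints in total.

**The types.** Let the action set $\Gamma$ be the set of breakpoints of $\mathcal F_N([-\frac12,\frac12])$. Then $|\Gamma|\le9\cdot81^n$.

A *staircase* is a continuous function $\psi$ on $[-\frac12,\frac12]$ with $\psi(-\frac12)=-\frac14$ and slope $0$ or $1$ on each gap of $\Gamma$. It defines the type
$$r(a,b)=\psi(a)-a\,\mathbf 1\{a>b\},\qquad\chi(a,b)=\mathbf 1\{a>b\},$$
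and $|r|\le3/4$. The payoff at $z$ is $\psi(a)+\mathbf 1\{a>b\}(z-a)$.

Let $z$ lie in a gap $[y,y']$. The column $b=y$ concedes at most $\psi(z)$. The row $a=y$ secures $\psi(z)$ if the slope on the gap is $0$, and the row $a=y'$ does so if the slope is $1$. So the value of this type is $\psi(z)$. Let $\Xi$ be the set of these types.

**The invariant.** With $j$ measurements left, the adversary holds an interval $I$ of length $(\lambda/8)^{N-j}$ and midpoint $m$. For every $\varphi\in\mathcal F_j(I)$, it holds a consistent $\mu_\varphi$ with
$$F_{\mu_\varphi}(z)=-\alpha(z-m)+\varphi(z)\quad\text{on }I.$$
Initially $I=[-\frac12,\frac12]$, and we need $\psi_{\mu_\varphi}(z)=z/2+\varphi(z)/\lambda$. This function has slopes in $[0,1]$ and equals $-\frac14$ at $-\frac12$. It is therefore a mixture of staircases.

**One measurement.** Given $G$, define two functions of three arguments,
$$G_\pm(\varphi_1,\varphi_2,\varphi_3)=G(\mu_{\pm\tau_I+\varphi_1+\varphi_2+\varphi_3}).$$
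Call an argument *decisive* for a function $H$ if it has two values $y,y'$ such that every value of $H$ with $y$ is smaller than every value of $H$ with $y'$.

A function has at most one decisive argument. Indeed, suppose the first is decisive with $y,y'$ and the second with $w,w'$. For any fixed third argument,
$$H(y,w',\cdot)<H(y',w,\cdot)<H(y,w',\cdot),$$
which is impossible. Hence some index $i$ is decisive for neither $G_+$ nor $G_-$.

For each $\varphi_i$, take the convex hull of the values of $G_+$ as the other two arguments vary. These intervals intersect pairwise, so they have a common point $c_+$. Define $c_-$ in the same way.

By mixing over the other two arguments, we obtain for every $\varphi_i$ consistent distributions $\mu^\pm_{\varphi_i}$ with $G$-values $c_\pm$. The other two arguments vanish on $I_i$. So the functions $F$ of these distributions equal
$$-\alpha(z-m)\pm\alpha\ell'+\varphi_i(z)\quad\text{on }I_i.$$
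Mix the two with weights $(i-1)/2$ and $(3-i)/2$. The result has $F=-\alpha(z-m_i)+\varphi_i$ on $I_i$, and its $G$-value does not depend on $\varphi_i$. The adversary answers with this value and replaces $I$ by $I_i$.

**The end.** When no measurements are left, put $\mu^0=\mu_{\kappa_I}$ and $\mu^\pm=\frac12(\mu^0+\mu_{\pm\tau_I})$. The roots are $z^\pm=m\pm\ell'/2$, the endpoints of $I_2$. At $m$, the function $\psi_{\mu^0}$ lies $\ell'/4$ below its chord, where $\ell'=(\lambda/8)^{N+1}$. Lemma B.1 gives $\mathrm{Gap}\ge\ell'/16$. ∎

## E Proof of Proposition 1

Use the construction of Appendix B with the single type $r=\operatorname{diag}(1,1)$, $\chi=\operatorname{diag}(1,0)$. For $z\ge0$ its value is $\psi(z)=(1+z)/(2+z)$. Let $z^*>0$ be the root, and let $z_k$ be the value of $z$ for the critic of the $k$-th pair.

For the uniform pair, $z_0=\lambda(2+z_0)/4$. Hence $z_0\in(0,1)$ and $z_0>\lambda\psi(z_0)$, so $z_0>z^*$.

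Suppose $z_k>z^*$. The unique minimax strategy plays the first column with probability $y=1/(2+z_k)$. The best response to it gives the unique solution of
$$z_{k+1}=\lambda\max\{y(1+z_{k+1}),\ 1-y\}.$$
The number $\lambda(1-y)=\lambda\psi(z_k)$ solves this equation, because it is less than $z_k$ and $y(1+z_k)=1-y$. So $z_{k+1}=\lambda\psi(z_k)\in(z^*,z_k)$.

Since $\psi'\ge1/9$ on $[0,1]$, we obtain $z_k-z^*\ge(\lambda/9)^k(z_0-z^*)$. Finally, for $k\ge1$, the function $P(V^{*,\underline\pi_k}-V^*)$ is nonnegative at $x_-$. Its value at $x_+$ is therefore at least $(z_k-z^*)/\gamma$. ∎
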